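# A Short Penalty Proof of the Suboptimality Conditions for Mathematical Programs with Equilibrium Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give short proofs of the weak and strong suboptimality conditions of Bao, Gupta and Mordukhovich for programs in Asplund spaces with the equilibrium constraint
$$0\in G(x,y)+Q(x,y).$$
Near the closure of the almost optimal set, the cost and inequality data are assumed lower semicontinuous, the equality data continuous, and the sets and graphs closed. The weak conditions follow from a single exponential penalty, without the weak fuzzy sum rule or any approximation of horizontal normals. The strong conditions follow from an exact penalty, under the original qualification and normal compactness assumptions. One norm estimate in the published weak conditions needs correction. We prove it when the range space of $G$ and $Q$ is finite-dimensional, give a counterexample for every infinite-dimensional range space, and prove its weak* version in general.

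*Key words and phrases:* equilibrium constraints, suboptimality conditions, fuzzy multiplier rule, exponential penalty, Asplund spaces.

## 1. Introduction

Let $X$, $Y$, $Z$ be Asplund spaces, put $W:=X\times Y$, and write $w=(x,y)$. We consider the *mathematical program with equilibrium constraints* (MPEC)
$$
\begin{cases}
\text{minimize} & \varphi_0(w)\\
\text{subject to} & \varphi_i(w)\le 0,\quad i=1,\dots,m,\\
& \varphi_i(w)=0,\quad i=m+1,\dots,m+r,\\
& w\in\Omega,\quad 0\in G(w)+Q(w),
\end{cases}\tag{1.1}
$$
where $\varphi_i\colon W\to\overline{\mathbb R}:=(-\infty,\infty]$, $\Omega\subset W$, and $G,Q\colon W\rightrightarrows Z$. Its optimal value $\mu$ is assumed finite but need not be attained.

Bao, Gupta and Mordukhovich [1] give two approximate multiplier rules near any almost optimal solution of (1.1). Their *weak suboptimality conditions* [1, Theorem 3.2] use Fréchet subgradients at nearby points, have cost multiplier one, and require no constraint qualification. Their *strong suboptimality conditions* [1, Theorem 4.2] use limiting constructions at a single point, under qualification and normal compactness assumptions.

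For problems without equilibrium constraints, rules of the weak type go back to Borwein, Treiman and Zhu [2]. Versions in Asplund spaces appear in [12, 13, 14] and [11, Theorem 5.29]. The usual proof has two stages. A weak fuzzy sum rule first produces normals to sets associated with the constraints. Separate theorems then approximate these normals by multiples of subgradients of the functions $\varphi_i$. In [3, Section 3.3] the sets are sublevel and level sets. In [1] they are epigraphs and graphs, and the second stage rests on the descriptions of horizontal normals in [10, Lemma 2.37 and Theorem 2.40].

Our proof removes the second stage by means of two observations.

- Penalize $f\le0$ by a multiple of $\exp(kf)$. Taking logarithms shows that every Fréchet subgradient of this penalty is a positive multiple of a subgradient of $f$, however irregular $f$ is. Horizontal normals never arise.
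- Write an equality as two inequalities. At the center of the penalized configuration one of the two is satisfied. The dual vector belonging to that inequality is small in norm and can be deleted.

The resulting argument is little longer than a proof of the weak fuzzy sum rule alone. Its only variational tools are Ekeland's principle and Fabian's basic sum rule with a continuous convex summand.

The surrounding technique is known. Giving each function its own variable and confining the center to a finite-dimensional subspace comes from proofs of the weak fuzzy sum rule [3, 5, 6]. Penalty proofs of multiplier rules [9] and exponential penalties [7] are classical. Kruger and Mehlitz [8] derive approximate stationarity from the same two variational tools. We have not found the two observations above used to eliminate the second stage. Our proof of the strong conditions is a direct version of the familiar passage from a dual qualification condition to a linear metric estimate; compare [16].

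The weak conditions cannot be proved exactly as printed. The estimate $\|z_G^*-z_Q^*\|\le\gamma$ in [1, (3.8k)] holds for all admissible data *if and only if* $\dim Z<\infty$. We prove it in that case, and also for arbitrary $Z$ when $G$ or $Q$ is single-valued and continuous. In general we prove that $z_G^*-z_Q^*$ lies in any prescribed weak* neighborhood of the origin. All other conclusions are retained, with a sign misprint in [1, (3.8e)] corrected. Remarks 2.3 and 4.3 explain at which points the hypotheses must be imposed.

Section 2 collects the tools. Section 3 contains the weak conditions and the counterexample, and Section 4 contains the strong conditions. Products carry the sum norm, so their duals carry the maximum norm. We write $\mathbb B^*$ for a closed dual unit ball and $\delta(\cdot;S)$ for the function equal to $0$ on $S$ and to $\infty$ elsewhere.

## 2. Variational Tools

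We use the terminology of [10]. A Banach space is *Asplund* if each of its separable subspaces has a separable dual. Closed subspaces and finite products of Asplund spaces are Asplund. Every bounded sequence in the dual of such a space has a weak* convergent subsequence. Throughout, $E$ is an Asplund space.

Let $f\colon E\to\overline{\mathbb R}$ be finite at $v$. The *Fréchet subdifferential* $\widehat\partial f(v)$ consists of all $v^*\in E^*$ such that
$$f(v+h)\ge f(v)+\langle v^*,h\rangle-o(\|h\|).$$
Consider sequences $v_k\to v$ with $f(v_k)\to f(v)$ and $v_k^*\in\widehat\partial f(v_k)$. The weak* limits of $v_k^*$ form the *limiting subdifferential* $\partial f(v)$. The weak* limits of $t_kv_k^*$ with $t_k\downarrow0$ form the *singular subdifferential* $\partial^\infty f(v)$.

The *normal cones* $\widehat N(v;S)$ and $N(v;S)$ are the Fréchet and limiting subdifferentials of $\delta(\cdot;S)$ at $v\in S$. The *coderivative* of a mapping $T$ is
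$$D^*T(w,z)(z^*):=\{w^*\mid (w^*,-z^*)\in N((w,z);\operatorname{gph}T)\},$$
and $\widehat D^*T$ is defined in the same way from $\widehat N$. We omit $z$ when $T$ is single-valued, and we denote by $\mathcal E_f$ the mapping whose graph is $\operatorname{epi}f$.

Two facts follow directly from the definition of $\widehat\partial$. First, each component of a Fréchet subgradient of $(v_0,\dots,v_n)\mapsto\sum_i f_i(v_i)$ is a Fréchet subgradient of the corresponding $f_i$, as one sees by moving one variable at a time. Second, with $\exp(\infty):=\infty$,
$$\widehat\partial(\exp f)(v)\subset \exp(f(v))\,\widehat\partial f(v)\quad\text{whenever }f(v)<\infty.\tag{2.1}$$
To check this, take logarithms in $\exp f(v+h)\ge\exp f(v)+\langle v^*,h\rangle-o(\|h\|)$, whose right side is positive for small $h$.

**Theorem 2.1** (Ekeland's principle [4]). *Let $f\colon M\to\overline{\mathbb R}$ be lower semicontinuous (l.s.c.) and bounded below on a closed subset $M$ of a Banach space. Let $f(q)<\infty$ and $\sigma>0$. Then some $p\in M$ satisfies $f(p)+\sigma\|p-q\|\le f(q)$ and is the unique minimizer of $f+\sigma\|\cdot-p\|$ on $M$.*

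**Theorem 2.2** (Fabian's sum rule, convex case; [5], [10, Theorem 2.33]). *Let $f\colon E\to\overline{\mathbb R}$ be finite at $p$ and l.s.c. around $p$, and let $g\colon E\to\mathbb R$ be convex and continuous. If $p$ is a local minimizer of $f+g$, then for every $\eta>0$ there are $p',p''$ within distance $\eta$ of $p$ and $p^*\in\widehat\partial f(p')$ such that*
$$|f(p')-f(p)|\le\eta,\qquad -p^*\in\partial g(p'')+\eta\mathbb B^*.$$

We shall apply this when $p$ locally minimizes $f+g+\sigma\|\cdot-p\|$ with $\sigma\ge0$. Absorbing the last term into the convex summand, we obtain from the final inclusion
$$\langle p^*,h\rangle+dg(p'';h)\ge-(\sigma+\eta)\|h\|\quad\text{for all }h,\tag{2.2}$$
where $dg$ denotes the one-sided directional derivative.

Returning to (1.1), put
$$
\begin{aligned}
F&:=\{(w,z)\mid w\text{ is feasible for (1.1)},\ z\in G(w)\cap(-Q(w))\},\\
F_\varepsilon&:=\{(w,z)\in F\mid\varphi_0(w)<\mu+\varepsilon^2\}.
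\end{aligned}
$$
Thus $F_\varepsilon$ consists of the $\varepsilon^2$-optimal solutions, each paired with any admissible $z$. Our basic hypothesis is as follows.

**(H$_\varepsilon$)** For each $(w,z)$ in the closure of $F_\varepsilon$, the functions $\varphi_0,\dots,\varphi_m$ are l.s.c. around $w$, the functions $\varphi_{m+1},\dots,\varphi_{m+r}$ are finite and continuous around $w$, and the sets $\Omega$, $\operatorname{gph}G$, $\operatorname{gph}Q$ are closed around $w$, $(w,z)$, $(w,-z)$, respectively.

Both main proofs start from the same point. Assume (H$_\varepsilon$) and let $\bar v=(\bar w,\bar z)\in F_\varepsilon$. The set $K:=\{(w,z)\in F\mid\varphi_0(w)\le\varphi_0(\bar w)\}$ is closed, and $\varphi_0$ is l.s.c. on it. Theorem 2.1 with $q=\bar v$ and $\sigma=\varepsilon$ gives $\hat v=(\hat w,\hat z)\in K\subset F_\varepsilon$ such that
$$\|\hat v-\bar v\|<\varepsilon,\qquad|\varphi_0(\hat w)-\varphi_0(\bar w)|<\varepsilon^2,\tag{2.3}$$
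$$\varphi_0(w)+\varepsilon\|v-\hat v\|>\varphi_0(\hat w)\quad\text{for all }v=(w,z)\in F\setminus\{\hat v\}.\tag{2.4}$$
For $v\in F\setminus K$, inequality (2.4) holds because $\varphi_0(w)>\varphi_0(\bar w)\ge\varphi_0(\hat w)$.

**Remark 2.3** (the local hypotheses). Condition (H$_\varepsilon$) is our precise reading of the local semicontinuity and closedness assumptions of [1], whose proofs also need closed sublevel sets in order to apply a variational principle. The closure cannot be omitted. Take $X=Y=Z=\mathbb R$, $G\equiv\{0\}$, $Q\equiv\mathbb R$ and no other constraints, with $\varphi_0(x,y)=x$ for $x>0$ and $\varphi_0=\infty$ otherwise. The cost is smooth around every almost optimal point, yet all its subgradients equal $(1,0)$, so no approximate multiplier rule holds.

## 3. The Weak Suboptimality Conditions

We first treat l.s.c. inequality constraints. These include geometric constraints, since indicator functions are allowed. Assertion (3.2) will take care of equalities.

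**Lemma 3.1** (multipliers from an exponential penalty). *Let $f_0,\dots,f_n$ be l.s.c. functions with values in $\overline{\mathbb R}$ on a neighborhood of $\hat v\in E$, with $f_0(\hat v)<\infty$, and let $\varepsilon>0$. Suppose that $\hat v$ is the unique minimizer on this neighborhood of $f_0+\varepsilon\|\cdot-\hat v\|$ subject to $f_1\le0,\dots,f_n\le0$. Let $L\subset E$ be a finite-dimensional subspace.*

*Then there are sequences $u_k\to\hat v$, $v_{ik}\to\hat v$, $\lambda_{ik}>0$ and $v_{ik}^*\in\lambda_{ik}\widehat\partial f_i(v_{ik})$, $i=0,\dots,n$, defined for large $k$, such that $\lambda_{0k}=1$, $f_0(v_{0k})\to f_0(\hat v)$, and*
$$\Big\|\sum_{i=0}^n v_{ik}^*\big|_L\Big\|\le\varepsilon+\frac{2(n+2)}k,\tag{3.1}$$
$$\|v_{ik}^*\|\le\frac8k\quad\text{whenever }i\ge1\text{ and }f_i(u_k)\le0.\tag{3.2}$$

*Proof.* Assume $\hat v=0$ and $f_0(0)=0$. Choose a closed ball $B$ about $0$, inside the given neighborhood, on which $f_0\ge-1$. For $p=(u,v_0,\dots,v_n)$ in $M:=(L\cap B)\times B^{n+1}$ define
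$$
P_k(p):=\underbrace{f_0(v_0)+k^{-3}\sum_{i=1}^n\exp\big(kf_i(v_i)\big)}_{\Phi_k(p)}
+\underbrace{k\sum_{i=0}^n\|v_i-u\|^2+\varepsilon\|u\|}_{g_k(p)}.
$$
Apply Theorem 2.1, starting from a point where $P_k$ is within $k^{-3}$ of its infimum. We obtain $p_k=(u_k,\tilde v_{0k},\dots,\tilde v_{nk})$ that minimizes $P_k+k^{-1}\|\cdot-p_k\|$ on $M$ and satisfies
$$P_k(p_k)\le\inf_MP_k+k^{-3}\le P_k(0)+k^{-3}\le(n+1)k^{-3}.\tag{3.3}$$

*Step 1: $p_k\to0$.* Since $f_0\ge-1$, each of the other terms of $P_k(p_k)$ lies in $[0,n+2]$. Hence $\tilde v_{ik}-u_k\to0$ for all $i$, and
$$f_i(\tilde v_{ik})\le k^{-1}\ln\big((n+2)k^3\big)\to0\quad\text{for }i\ge1.$$
By lower semicontinuity and (3.3), every cluster point $u$ of $(u_k)$ satisfies the constraints and has $f_0(u)+\varepsilon\|u\|\le0$. Thus $u=0$. As $L\cap B$ is compact, $p_k\to0$.

*Step 2: the multipliers.* For large $k$, the point $p_k$ is interior to $M$ in $L\times E^{n+1}$. Apply Theorem 2.2 in the form (2.2) to $\Phi_k$ and $g_k$, with $\sigma=k^{-1}$ and $\eta=k^{-2}$. This gives
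$$p_k'=(u_k',v_{0k},\dots,v_{nk}),\qquad p_k''=(u_k'',v_{0k}'',\dots,v_{nk}''),\qquad p_k^*=(0,v_{0k}^*,\dots,v_{nk}^*).$$
The first component of $p_k^*$ vanishes because $\Phi_k$ does not depend on $u$. We have $v_{0k}^*\in\widehat\partial f_0(v_{0k})$, and (2.1) gives
$$v_{ik}^*\in\lambda_{ik}\widehat\partial f_i(v_{ik})\quad\text{with }\lambda_{ik}:=k^{-2}\exp\big(kf_i(v_{ik})\big)\in(0,\infty),\quad i\ge1.$$
Moreover, $v_{ik}\to0$ and $f_0(v_{0k})\le\Phi_k(p_k')\le P_k(p_k)+k^{-2}$. By (3.3) and lower semicontinuity, $f_0(v_{0k})\to0$.

For a unit vector $e\in L$, take $h=(e,\dots,e)$ in (2.2). Moving along $h$ leaves all differences $v_i-u$ unchanged, so $dg_k(p_k'';h)\le\varepsilon$. Since $\|h\|=n+2$ and $\sigma+\eta\le2/k$, this proves (3.1).

*Step 3: satisfied constraints.* Suppose that $i\ge1$ and $f_i(u_k)\le0$. Replace the component $\tilde v_{ik}$ of $p_k$ by $u_k$. This removes the term $k\|\tilde v_{ik}-u_k\|^2$ and raises the $i$th exponential term by at most $k^{-3}$. The first inequality in (3.3) therefore gives
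$$k\|\tilde v_{ik}-u_k\|^2\le2k^{-3},\qquad\text{and so}\qquad\|v_{ik}''-u_k''\|\le3k^{-2}.$$
Let $h$ have an arbitrary unit vector of $E$ in the position of $v_i$ and zeros elsewhere. Then $dg_k(p_k'';h)\le2k\|v_{ik}''-u_k''\|\le6/k$, and (2.2) yields (3.2). ∎

**Theorem 3.2** (weak suboptimality conditions for MPECs). *Assume* (H$_{\varepsilon_0}$) *for some $\varepsilon_0>0$. Let $U\subset W^*$ and $V\subset Z^*$ be weak\* neighborhoods of the origin. Then there is $\bar\varepsilon>0$ with the following property. For every $\varepsilon\in(0,\bar\varepsilon)$ and every $(\bar w,\bar z)\in F_\varepsilon$, there are points*
$$w_0,\dots,w_{m+r}\in W,\quad w_\Omega\in\Omega,\quad(w_G,z_G)\in\operatorname{gph}G,\quad(w_Q,z_Q)\in\operatorname{gph}Q,$$
*positive numbers $\lambda_0=1,\lambda_1,\dots,\lambda_{m+r}$, and dual elements satisfying*
$$
\begin{gathered}
\|w_i-\bar w\|\le\varepsilon\quad(0\le i\le m+r),\qquad\|w_\Omega-\bar w\|\le\varepsilon,\\
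|\varphi_i(w_i)-\varphi_i(\bar w)|\le\varepsilon\quad(i=0\text{ or }i>m),\\
\|(w_G,z_G)-(\bar w,\bar z)\|\le\varepsilon,\qquad\|(w_Q,z_Q)-(\bar w,-\bar z)\|\le\varepsilon,
\end{gathered}\tag{3.4}
$$
$$
\begin{gathered}
w_i^*\in\lambda_i\widehat\partial\varphi_i(w_i)\quad(0\le i\le m),\qquad w_\Omega^*\in\widehat N(w_\Omega;\Omega),\\
w_i^*\in\lambda_i\big[\widehat\partial\varphi_i(w_i)\cup\widehat\partial(-\varphi_i)(w_i)\big]\quad(i>m),\\
w_G^*\in\widehat D^*G(w_G,z_G)(z_G^*),\qquad w_Q^*\in\widehat D^*Q(w_Q,z_Q)(z_Q^*),
\end{gathered}\tag{3.5}
$$
$$0\in\sum_{i=0}^{m+r}w_i^*+w_G^*+w_Q^*+w_\Omega^*+U,\qquad z_G^*-z_Q^*\in V.\tag{3.6}$$
*If $\dim Z<\infty$, one may take $V=\gamma\mathbb B^*$ for any $\gamma>0$, which gives $\|z_G^*-z_Q^*\|\le\gamma$.*

*Proof.* Put $E:=W\times Z$. By the definition of the weak* topology, there are a finite-dimensional subspace $L\subset E$ and a positive $\bar\varepsilon\le\min\{1,\varepsilon_0\}$ such that
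$$\|v^*|_L\|<\bar\varepsilon\quad\Longrightarrow\quad v^*\in U\times V.\tag{3.7}$$
Given $\varepsilon<\bar\varepsilon$ and $(\bar w,\bar z)\in F_\varepsilon$, take $\hat v$ from (2.3) and (2.4). Lemma 3.1 applies to $f_0=\varphi_0$ and the constraint functions
$$\varphi_1,\dots,\varphi_m,\quad\pm\varphi_{m+1},\dots,\pm\varphi_{m+r},\quad\delta(\cdot;\Omega),\quad\delta(\cdot;\operatorname{gph}G),\quad\delta(\cdot;\operatorname{gph}(-Q)),$$
all regarded as functions of $(w,z)$.

In each pair $\pm\varphi_i$, choose one function that is nonpositive at $u_k$ and delete its dual vector. By (3.1) and (3.2), the sum $s_k^*$ of the remaining vectors satisfies
$$\|s_k^*|_L\|\le\varepsilon+\frac{2(n+2)+8r}{k}<\bar\varepsilon$$
for large $k$. The corresponding points satisfy (3.4) for large $k$, by (2.3), the convergences in Lemma 3.1, and the continuity of the equality functions. Here the point of $\operatorname{gph}(-Q)$ is written as $(w_Q,-z_Q)$.

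Fix such a $k$. The remaining vectors have the forms $(w_i^*,0)$, $(w_\Omega^*,0)$, $(w_G^*,-z_G^*)$ and $(w_Q^*,z_Q^*)$, with entries satisfying (3.5). Applying (3.7) to $-s_k^*$ gives (3.6). ∎

**Remark 3.3** (single-valued mappings). Suppose that $G$ or $Q$ is a continuous single-valued mapping on $W$. Then $V=\gamma\mathbb B^*$ is allowed for every Asplund space $Z$. To see this, take $\bar\varepsilon\le\gamma$ and $L=L_0\times Z$, with $L_0\subset W$ finite-dimensional and chosen so that (3.7) holds.

The finite dimension of $L$ was used in Lemma 3.1 only to make $(u_k)$ relatively compact. This remains true: the $W$-components of $u_k$ lie in a compact set, and the distance from $u_k$ to the graph of a continuous mapping tends to zero. The rest of the proof is unchanged.

**Remark 3.4** (comparison with the original proof). The proof in [1] introduces a scalar variable for each functional constraint and applies the weak fuzzy sum rule twice. It then separates horizontal from nonhorizontal normals, for both epigraphs and graphs, and invokes [10, Theorem 1.80, Lemma 2.37 and Theorem 2.40]. Above, that analysis of normals is replaced by (2.1) and Step 3, and the weak fuzzy sum rule is not used.

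Some basic input such as Theorem 2.2 is unavoidable. When $\Omega$ is a singleton, Theorem 3.2 already implies that every l.s.c. function is Fréchet subdifferentiable on a dense subset of its domain. This property characterizes Asplund spaces [5].

The norm estimate in [1] is obtained by treating the set [1, (3.12)], one factor of which is a ball of $Z^*$, as a weak* neighborhood. This requires $\dim Z<\infty$. The next example adapts the idea of Vanderwerff and Zhu's counterexample to the strong fuzzy sum rule [15], and shows that no other argument can give the estimate in general.

**Example 3.5** (failure of the norm estimate). Let $Z$ be any infinite-dimensional Asplund space. By Mazur's theorem it contains a normalized basic sequence $(e_j)$. Let $C_k$ be the closed cone of convergent sums $z=\sum_{j\ge k}t_je_j$ with all $t_j\ge0$, and put $s(z):=\max_jt_j$. The maximum is attained because $t_j\to0$, and $s$ is continuous on $C_1$ because the coefficient functionals are uniformly bounded. The cones $C_k$ decrease to $\{0\}$, so
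$$D:=\{(0,0)\}\cup\bigcup_{k\ge1}\big(\{1/k\}\times C_k\big)$$
is closed in $\mathbb R\times Z$.

Take $X=\mathbb R^2$, $Y=\mathbb R$, $\Omega=W$, $m=r=0$ and $\varphi_0(x,y)=x_1+x_2$. Define mappings with closed graphs by
$$
\begin{aligned}
z\in G(x,y)&\iff(y,z)\in D\ \text{ and }\ x_1\ge-s(z)-\sqrt{|y|},\\
z\in -Q(x,y)&\iff(-y,z)\in D\ \text{ and }\ x_2\ge-s(z)-\sqrt{|y|}.
\end{aligned}
$$
The set $F$ is described by $y=0$, $z=0$ and $x_1,x_2\ge0$. Hence the origin is optimal.

Suppose that (3.5) and the first inclusion of (3.6) hold with $U=\{(x^*,y^*)\mid|x_1^*|,|x_2^*|<1/2\}$. Then $(w_G^*,-z_G^*)$ is a Fréchet normal to $\operatorname{gph}G$ at $(w_G,z_G)$, and $(w_Q^*,z_Q^*)$ is a Fréchet normal to $\operatorname{gph}(-Q)$ at $(w_Q,-z_Q)$. Since $G$ does not depend on $x_2$ and $Q$ does not depend on $x_1$, we have
$$x_G^*=(-a,0),\qquad x_Q^*=(0,-b),\qquad a,b>1/2.$$
If $y_G=0$, the displacements $((-k^{-1/2},0),k^{-1},0)$ from $(w_G,z_G)$ stay in $\operatorname{gph}G$ and force $a\le0$. Thus $y_G=1/k$ for some $k$, and likewise $y_Q=-1/l$ for some $l$.

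By symmetry, assume $k\ge l$. Choose $j\ge k$ at which the coefficient of $z_G$ is largest. The ray from $(w_G,z_G)$ in the direction $((-1,0),0,e_j)$ lies in $\operatorname{gph}G$. The ray from $(w_Q,-z_Q)$ in the direction $((0,0),0,e_j)$ lies in $\operatorname{gph}(-Q)$. Consequently $\langle z_G^*,e_j\rangle\ge a$ and $\langle z_Q^*,e_j\rangle\le0$, so
$$\|z_G^*-z_Q^*\|>1/2.$$
Thus the conclusion of [1, Theorem 3.2] with this $U$ and $\gamma=1/2$ fails for every $\varepsilon>0$.

## 4. The Strong Suboptimality Conditions

A set $S$ is *sequentially normally compact* (SNC) at $v\in S$ if every weak* null sequence $v_k^*\in\widehat N(v_k;S)$ with $v_k\in S$ and $v_k\to v$ converges to zero in norm.

The proof of the strong conditions in [1] combines a limiting sum rule, an intersection rule, and a theorem on the SNC property of intersections. By treating the cost and all the sets together, we need only the tools of Section 2.

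**Lemma 4.1** (multipliers from an exact penalty). *Let $S_1,\dots,S_n\subset E$ be closed around $\hat v\in S:=\bigcap_iS_i$, let $f_0$ be finite at $\hat v$ and l.s.c. around it, and let $\varepsilon>0$. Suppose that $\hat v$ minimizes $f_0+\varepsilon\|\cdot-\hat v\|$ on $S$, and that:*

(a) *all but at most one of $\operatorname{epi}f_0,S_1,\dots,S_n$ are SNC, at $(\hat v,f_0(\hat v))$ or $\hat v$ as appropriate;*

(b) *elements $v_0^*\in\partial^\infty f_0(\hat v)$ and $v_i^*\in N(\hat v;S_i)$, $i=1,\dots,n$, can have sum zero only if they all vanish.*

*Then there are $v_0^*\in\partial f_0(\hat v)$ and $v_i^*\in N(\hat v;S_i)$ with $\|\sum_{i=0}^nv_i^*\|\le\varepsilon$.*

*Proof.* Assume $\hat v=0$ and $f_0(0)=0$. Choose a closed ball $B$ about $0$ such that every $S_i\cap B$ is closed, and $f_0$ is l.s.c. and at least $-1$ on $B$. For $p=(v_0,\dots,v_n)$ put
$$f(p):=f_0(v_0)+\sum_{i=1}^n\delta(v_i;S_i),\qquad g_k(p):=\varepsilon\|v_0\|+k^2\sum_{i=1}^n\|v_i-v_0\|.$$
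Whenever Theorem 2.2 is applied to $f$ and $g_k$ in the form (2.2), the components $v_i$ of $p'$ and $v_i^*$ of $p^*$ satisfy
$$v_0^*\in\widehat\partial f_0(v_0),\quad v_i^*\in\widehat N(v_i;S_i)\ \ (i\ge1),\quad\Big\|\sum_{i=0}^nv_i^*\Big\|\le\varepsilon+(n+1)(\sigma+\eta).\tag{4.1}$$
As before, the estimate comes from $h=(e,\dots,e)$, now with any unit vector $e\in E$.

It suffices to show that $0$ is a local minimizer of $f+g_k$ for some $k$. Indeed, we may then use (4.1) at $p=0$ with $\sigma=0$ and $\eta\downarrow0$. The vectors $p^*$ stay bounded because $g_k$ is Lipschitz. The limit of a weak* convergent subsequence has the required properties, since the dual norm is weak* l.s.c.

Suppose that no such $k$ exists. Choose $q_k\to0$ in $B^{n+1}$ with $(f+g_k)(q_k)<0$. Theorem 2.1 on $B^{n+1}$, with $\sigma=k$, gives $p_k$ such that
$$(f+g_k)(p_k)+k\|p_k-q_k\|<0.$$
Hence $\|p_k-q_k\|<1/k$, so $p_k\to0$. The components of $p_k$ are not all equal, since their common value would be a point of $S$ at which $f_0+\varepsilon\|\cdot\|$ is negative.

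For large $k$, apply Theorem 2.2 at $p_k$ with $\sigma=k$. Take $\eta\le1/k$ so small that the components of $p''=(v_0'',\dots,v_n'')$ are still not all equal. We obtain points $v_{ik}\to0$ and $p_k^*=(v_{0k}^*,\dots,v_{nk}^*)$ satisfying (4.1). Since $f_0(v_{0k})\le f(p_k)+\eta<1/k$, lower semicontinuity gives $f_0(v_{0k})\to0$. For the nonzero direction
$$h=(0,v_0''-v_1'',\dots,v_0''-v_n'')$$
we have $dg_k(p'';h)=-k^2\|h\|$. Thus (2.2) gives $t_k:=\|p_k^*\|\ge k^2-k-1$, and (4.1) yields
$$\Big\|\sum_{i=0}^n v_{ik}^*/t_k\Big\|\to0.\tag{4.2}$$

Pass to a subsequence along which $t_k$ increases and the unit vectors $p_k^*/t_k$ converge weak*. The components of the limit lie in $\partial^\infty f_0(0)$ and $N(0;S_i)$ and have sum zero. By (b), they all vanish. By (a), all but at most one of the sequences $v_{ik}^*/t_k$ then tend to zero in norm; for $i=0$ we use the Fréchet normals $(v_{0k}^*,-1)/t_k$ to $\operatorname{epi}f_0$ at $(v_{0k},f_0(v_{0k}))$. By (4.2), the remaining sequence also tends to zero in norm. This contradicts $\|p_k^*/t_k\|=1$. ∎

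For $(w,z)\in F$, consider the relations
$$
\begin{gathered}
w_i^*\in D^*\mathcal E_{\varphi_i}(w,\varphi_i(w))(\lambda_i),\quad\lambda_i\ge0\quad(1\le i\le m),\\
w_i^*\in D^*\varphi_i(w)(\lambda_i),\quad\lambda_i\in\mathbb R\quad(m<i\le m+r),\\
w_\Omega^*\in N(w;\Omega),\quad w_G^*\in D^*G(w,z)(z_G^*),\quad w_Q^*\in D^*Q(w,-z)(z_Q^*).
\end{gathered}\tag{4.3}
$$

**Theorem 4.2** (strong suboptimality conditions for MPECs). *Let $\varepsilon>0$. Assume* (H$_\varepsilon$) *and the following conditions at every $(w,z)\in F_\varepsilon$.*

(a) *All but at most one of the sets $\operatorname{epi}\varphi_i$ $(0\le i\le m)$, $\operatorname{gph}\varphi_i$ $(i>m)$, $\Omega$, $\operatorname{gph}G$, $\operatorname{gph}Q$ are SNC at the corresponding points $(w,\varphi_i(w))$, $w$, $(w,z)$, $(w,-z)$.*

(b) *Only zero multipliers and dual elements satisfy* (4.3) *together with*
$$w_0^*\in\partial^\infty\varphi_0(w),\qquad z_G^*=z_Q^*,\qquad\sum_{i=0}^{m+r}w_i^*+w_G^*+w_Q^*+w_\Omega^*=0.$$

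*Then for every $(\bar w,\bar z)\in F_\varepsilon$ there are $(\hat w,\hat z)\in F_\varepsilon$ with $\|\hat w-\bar w\|+\|\hat z-\bar z\|\le\varepsilon$, a subgradient $w_0^*\in\partial\varphi_0(\hat w)$, and elements satisfying* (4.3) *at $(\hat w,\hat z)$, such that*
$$\Big\|\sum_{i=0}^{m+r}w_i^*+w_G^*+w_Q^*+w_\Omega^*\Big\|\le\varepsilon,\qquad\|z_G^*-z_Q^*\|\le\varepsilon.\tag{4.4}$$

*Proof.* Take $(\hat w,\hat z)$ from (2.3) and (2.4), and put $\hat a:=(\varphi_1(\hat w),\dots,\varphi_{m+r}(\hat w))$. On $E:=W\times\mathbb R^{m+r}\times Z$ let $f_0(w,a,z):=\varphi_0(w)$, and consider the sets
$$
\begin{gathered}
\{\varphi_i(w)\le a_i\}\ \ (1\le i\le m),\qquad\{\varphi_i(w)=a_i\}\ \ (i>m),\\
\{z\in G(w)\},\qquad\{-z\in Q(w)\},\qquad\Omega\times\{\hat a\}\times Z.
\end{gathered}
$$
Their intersection contains $(\hat w,\hat a,\hat z)$, and each of its points has $a=\hat a$ and $(w,z)\in F$. Thus (2.4) supplies the minimality required in Lemma 4.1.

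Up to the order and signs of the coordinates, these sets and $\operatorname{epi}f_0$ are products of the sets in (a) with whole spaces and, in one case, a point of $\mathbb R^{m+r}$. Fréchet normals to a product are computed factor by factor. Hence the SNC assumptions carry over, and the limiting normals at $(\hat w,\hat a,\hat z)$ have the forms
$$(w_i^*,-\lambda_i\mathbf e_i,0),\qquad(w_G^*,0,-z_G^*),\qquad(w_Q^*,0,z_Q^*),\qquad(w_\Omega^*,a^*,0).$$
Here $\mathbf e_i$ is the $i$th coordinate vector, $a^*\in\mathbb R^{m+r}$, and the other entries satisfy (4.3). Likewise, the limiting and singular subgradients of $f_0$ are those of $\varphi_0$ extended by zeros.

Suppose that a singular subgradient and such normals have sum zero. Then $z_G^*=z_Q^*$ and $a^*=(\lambda_1,\dots,\lambda_{m+r})$, so all of them vanish by (b). Lemma 4.1 therefore applies. The $W^*$- and $Z^*$-components of its estimate are (4.4). ∎

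**Remark 4.3** (relation to the published statement). Condition (a) combines the two SNC alternatives of [1, Theorem 4.2]. That theorem imposes the qualification condition at all heights $\alpha_i\ge\varphi_i(w)$ and leaves the heights in its conclusion unspecified. We need only $\alpha_i=\varphi_i(w)$ and obtain $\hat\alpha_i=\varphi_i(\hat w)$. No restriction on the dimension of $Z$ is needed here.

If the hypotheses hold at all sufficiently accurate solutions, Theorem 4.2 applies to all sufficiently small $\varepsilon$, as in [1, Lemma 4.1]. If they hold globally, it applies to every $\varepsilon>0$. The statement of [1, Theorem 4.2] allows arbitrary $\varepsilon$ under the former assumption, which is not possible. Take $X=Y=Z=\mathbb R$, $G\equiv\{0\}$, $Q\equiv\mathbb R$, $m=r=0$, $\Omega=\{-8,0\}\times\mathbb R$ and $\varphi_0(x,y)=x^{1/3}$. All hypotheses hold for small $\varepsilon$. For $\varepsilon=2$ the origin is $\varepsilon^2$-optimal, but $\partial\varphi_0$ is empty at every feasible point within distance $2$ of it.

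## References

1. T. Q. Bao, P. Gupta and B. S. Mordukhovich, Suboptimality conditions for mathematical programs with equilibrium constraints, *Taiwanese J. Math.*, **12** (2008), 2569–2592.
2. J. M. Borwein, J. S. Treiman and Q. J. Zhu, Necessary conditions for constrained optimization problems with semicontinuous and continuous data, *Trans. Amer. Math. Soc.*, **350** (1998), 2409–2429.
3. J. M. Borwein and Q. J. Zhu, *Techniques of Variational Analysis*, Springer, New York, 2005.
4. I. Ekeland, On the variational principle, *J. Math. Anal. Appl.*, **47** (1974), 324–353.
5. M. Fabian, Subdifferentiability and trustworthiness in the light of a new variational principle of Borwein and Preiss, *Acta Univ. Carolin. Math. Phys.*, **30** (1989), 51–56.
6. A. D. Ioffe, On subdifferentiability spaces, *Ann. New York Acad. Sci.*, **410** (1983), 107–119.
7. B. W. Kort and D. P. Bertsekas, A new penalty function method for constrained minimization, *Proc. IEEE Conference on Decision and Control*, 1972, 162–166.
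8. A. Y. Kruger and P. Mehlitz, Optimality conditions, approximate stationarity, and applications – a story beyond Lipschitzness, arXiv:2110.07268.
9. E. J. McShane, The Lagrange multiplier rule, *Amer. Math. Monthly*, **80** (1973), 922–925.
10. B. S. Mordukhovich, *Variational Analysis and Generalized Differentiation, I: Basic Theory*, Springer, Berlin, 2006.
11. B. S. Mordukhovich, *Variational Analysis and Generalized Differentiation, II: Applications*, Springer, Berlin, 2006.
12. B. S. Mordukhovich and B. Wang, Necessary suboptimality and optimality conditions via variational principles, *SIAM J. Control Optim.*, **41** (2002), 623–640.
13. H. V. Ngai and M. Théra, A fuzzy necessary optimality condition for non-Lipschitz optimization in Asplund spaces, *SIAM J. Optim.*, **12** (2002), 656–668.
14. T. T. A. Nghia, A nondegenerate fuzzy optimality condition for constrained optimization problems without qualification conditions, *Nonlinear Anal.*, **75** (2012), 6379–6390.
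15. J. Vanderwerff and Q. J. Zhu, A limiting example for the local "fuzzy" sum rule in nonsmooth analysis, *Proc. Amer. Math. Soc.*, **126** (1998), 2691–2697.
16. A. D. Ioffe, *Variational Analysis of Regular Mappings: Theory and Applications*, Springer, Cham, 2017.
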